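\documentclass[11pt,twoside]{article}

\usepackage{a4wide}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bpr}{\noindent {\em Proof. }}
\newcommand{\epr}{\hfill$\Box$\par\medskip}

\def\R{\mathbb{R}}
\def\Q{\mathbb{Q}}
\def\Z{\mathbb{Z}}

\begin{document}

\title{\bf Almost Exact Realization and Approximate Optimization
of Hypergraph Degree Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
For $k\geq3$, an integer point in the polytope of degree sequences of $k$-uniform
hypergraphs with $n$ vertices and $m$ edges need not be a degree sequence, and it is
NP-hard to tell whether it is. We show that, whatever $k$ is, the obstruction can be
confined to six vertices: every such point becomes a degree sequence when its three
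largest and three smallest entries are replaced by nearly equal integers with the same
total. For $k=3$ two entries suffice, which is best possible. The hypergraph is found in
time polynomial in $n$ and $m$. Using this, we give a polynomial time approximation
scheme for maximizing a sum of arbitrary nonnegative functions of the vertex degrees over
$k$-uniform hypergraphs with $m$ edges, where $k$ is part of the input.
\end{abstract}

\section{Introduction}

A {\em $k$-hypergraph} on $[n]:=\{1,\dots,n\}$ is a set $H$ of $k$-subsets of $[n]$, called
edges. Its {\em degree sequence} is the vector $d\in\Z_+^n$ in which $d_i$ counts the edges
through $i$. For $1\leq m\leq\binom nk$, the {\em degree sequence polytope} $D^{n,m}_k$ is
the convex hull of the degree sequences of all $k$-hypergraphs on $[n]$ with $m$ edges.

Deza, Levin, Meesum and Onn \cite{DLMO} introduced the following problem. The functions are
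given by tables of rational values, so the input has size at least $nm$.

\vskip.2cm\noindent{\bf Optimization over Degree Sequences.}
The input consists of $k,n,m$ and a function $f_i$ on $\{0,\dots,m\}$ for each $i\in[n]$.
Maximize $\sum_{i=1}^nf_i(d_i)$, where $d$ is the degree sequence of a $k$-hypergraph on
$[n]$ with $m$ edges.

\vskip.2cm
For graphs, the theorem of Erd\H{o}s and Gallai \cite{EG}, in the polyhedral form of
Koren \cite{Kor}, says that every integer point of $D^{n,m}_2$ is a degree sequence.
For $k\geq3$ this fails, as Liu \cite{Liu} showed in answer to a question of Klivans and
Reiner \cite{KR}. Moreover, membership in $D^{n,m}_k$ can be tested in time polynomial in $n$
and $m$, whereas recognizing degree sequences is NP-complete for every fixed $k\geq3$
\cite{DLMO}. So an efficient exact characterization is unlikely, and one asks how much of the
Erd\H{o}s--Gallai theorem can be saved.

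The method of Beck and Fiala \cite{BF} turns a point of the polytope into a hypergraph
whose degrees are within $k$ of their targets; see \cite{AHMV} for recent refinements. This
allows an error at every vertex. Exact realization is known under additional assumptions,
such as bounds on the largest degrees \cite{ALST,Beh}, and can be decided efficiently when
$k$ and the number of distinct degrees are fixed \cite{BM}. For hypergraphs with unrestricted
edge sizes, Bach, Eisenbrand and Pinchasi \cite{BEP} realize all integer points at distance
more than $\sqrt n(n+1)^2$ from the boundary of the corresponding polytope.

Our first theorem applies to all integer points, including the boundary points used
in \cite{DLMO,Liu}. For an integer vector with $d_1\geq\dots\geq d_n$ and for $p\leq n/2$, let
$d^{(p)}$ be obtained by replacing its first $p$ and last $p$ entries by $2p$ integers which
have the same total and differ from one another by at most one. The theorem is proved in
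Section 3 for $k\leq5$ and in Section 4 for all larger $k$.

\begin{theorem}\label{realize}
Let $k\geq3$, $p:=\min\{k-2,3\}$ and $n\geq2p$. If $d$ is an integer point of $D^{n,m}_k$
with $d_1\geq\dots\geq d_n$, then $d^{(p)}$ is the degree sequence of a $k$-hypergraph with
$m$ edges, which can be constructed in time polynomial in $n$ and $m$.
\end{theorem}

Thus, given any integer vector $d$ with sum $km$, in time polynomial in $n$ and $m$ we can
either certify by a linear inequality that $d$ is not a degree sequence, or give all but at
most six vertices exactly their prescribed degrees. Neither the number six nor the polynomial
depends on $k$. For $k=3$ only two vertices are exceptional. This is best possible, because
some entry of Liu's examples must change, and one entry cannot change alone when $m$ is fixed.

\vskip.2cm
We now return to the optimization problem. It is polynomial time solvable for linear
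functions \cite{DLMO}, and over graphs also for identical functions \cite{DLMO} and for concave
functions \cite{AS}. For arbitrary functions it is NP-hard over $3$-hypergraphs \cite{DLMO}.
Over graphs it was conjectured to be polynomial time solvable, see \cite{KO}, until Onn
\cite{Onn} recently proved it NP-hard too. We know of no earlier approximation scheme for
arbitrary nonnegative functions, even over graphs. In Section 5 we obtain one for all $k$ at once.

\begin{theorem}\label{scheme}
Fix $0<\epsilon<1$. Given any $k,n,m$ and any nonnegative functions $f_1,\dots,f_n$, one can
find in polynomial time a $k$-hypergraph with $m$ edges whose value $\sum_{i=1}^nf_i(d_i)$
is at least $1-\epsilon$ times the maximum.
\end{theorem}

No regularity is assumed of the functions, so an error of one in a degree may destroy the
whole contribution of a vertex. This is why exact degrees are needed in the proof. For example,
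if each vertex has a list of permitted degrees and some hypergraph respects all lists, then we
find one that respects at least $(1-\epsilon)n$ of them.

Unless P$=$NP, the running time cannot be made polynomial in $1/\epsilon$. Indeed, if $k=3$
and $f_i$ is the indicator function of a prescribed degree, then accuracy $\epsilon<1/n$ solves
the NP-complete problem of \cite{DLMO}. Nonnegativity is needed as well, since by
\cite[Corollary 1.4]{DLMO} it is NP-hard, for nonpositive functions, to decide if the
maximum is zero.

\section{Majorization and rounding}

Here we collect the tools common to both theorems. We write $[i,j]:=\{i,\dots,j\}$ and
$t^+:=\max\{t,0\}$. For $z\in\R^n$ we put $z(S):=\sum_{i\in S}z_i$, and shorten $z([j])$ and
$z([i,j])$ to $z[j]$ and $z[i,j]$. A vector is {\em sorted} if it is nonincreasing.

In Section 5 we will need several hypergraphs on the same vertices. A {\em system} of
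{\em type} $(k_r,m_r)_{r=1}^q$ is a tuple $(H_1,\dots,H_q)$ whose {\em layer} $H_r$ is a
$k_r$-hypergraph on $[n]$ with $m_r$ edges, where $0\leq k_r\leq n$ and
$1\leq m_r\leq\binom n{k_r}$. Its degree sequence is the sum of those of its layers. Put
$$m:=\sum_{r=1}^qm_r\ ,\qquad P:=\sum_{r=1}^qD^{n,m_r}_{k_r}\ .$$
The polytope $P$ is invariant under permutations of coordinates, and all its points have the
same coordinate sum. A {\em fractional system} $x$ assigns in each layer $r$ values
$x_e\in[0,1]$ with total $m_r$ to the $k_r$-sets $e$. Edges in different layers are regarded as
different, and $e$ is {\em fractional} if $0<x_e<1$. The degree of $i$ is $\sum_{e\ni i}x_e$,
summed over all layers. Fractional systems are the convex combinations of systems, so their
degree sequences are exactly the points of $P$.

By \cite[Proposition 3.1]{DLMO}, a linear function of the degrees can be maximized over
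$k$-hypergraphs with $m$ edges in time polynomial in $n,k,m$ and the size of the function.
The same follows for systems. The ellipsoid method \cite{GLS} then optimizes over $P$ under
additional linear constraints, and writes a point of $P$ as a convex combination of
polynomially many outputs of this routine. We state the consequence that we use.

\begin{proposition}\label{lp}
Given a type, rational linear inequalities and a rational linear objective, one can decide
whether some $z\in P$ satisfies the inequalities. If so, one can find an optimal such $z$ and
list the nonzero values of a fractional system with degree sequence $z$. The time is polynomial
in $n$, $m$ and the size of the inequalities and the objective.
\end{proposition}

For a vector $z$ of any length define the {\em excess functions}
$$E^+_z(t):=\sum_i(z_i-t)^+=\max_S\sum_{i\in S}(z_i-t)\ ,\qquad
E^-_z(t):=\sum_i(t-z_i)^+=\max_S\sum_{i\in S}(t-z_i)\ .$$
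Recall that $h$ {\em majorizes} $d$ if they have the same sum and, after both are sorted,
$h[j]\geq d[j]$ for all $j$. The next lemma is a form of the known fact that degree sequences
are closed downwards under majorization; for the edge exchange in its proof see, for instance,
\cite[Observation 2]{BEP}.

\begin{lemma}\label{complete}
Let $h$ be the degree sequence of a given system, let $I\subsetneq[n]$, and let $d\in\Z^I$.
Put $\mu:=(h[n]-d(I))/(n-|I|)$, and extend $d$ to $\hat d\in\Z^n$ by entries $\lfloor\mu\rfloor$
and $\lceil\mu\rceil$ so that $\hat d[n]=h[n]$. Suppose that
$$E^+_d(t)\leq E^+_h(t)\ \mbox{ for all integers }t\geq\mu\ ,\qquad
E^-_d(t)\leq E^-_h(t)\ \mbox{ for all integers }t\leq\mu\ .$$
Then $h$ majorizes $\hat d$, and a system of the same type with degree sequence $\hat d$ can be
constructed in polynomial time.
\end{lemma}
\bpr
The new entries contribute nothing to $E^+$ at integers $t\geq\mu$, and nothing to $E^-$ at
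integers $t\leq\mu$. Since $E^+_{\hat d}-E^-_{\hat d}=E^+_h-E^-_h$, it follows that
$E^+_{\hat d}(t)\leq E^+_h(t)$ for all integers $t$. Sort both vectors, relabeling the vertices
of the system accordingly. Taking $t=h_j$ gives
$\hat d[j]\leq E^+_{\hat d}(t)+jt\leq E^+_h(t)+jt=h[j]$, so $h$ majorizes $\hat d$.

While $h\neq\hat d$, let $j$ be the first index with $h_j<\hat d_j$. Some $i<j$ has
$h_i>\hat d_i$, and hence $h_i>h_j$. So some layer has more edges containing $i$ but not $j$
than edges containing $j$ but not $i$. In one of the former we can therefore replace $i$ by $j$
without repeating an edge of that layer. This preserves all inequalities $h[l]\geq\hat d[l]$ and
lowers $\|h-\hat d\|_1$ by two. At most $nm$ steps are needed.
\epr

We round by the standard method of iterative relaxation \cite{BF,LRS}. The constraints are
dropped in a prescribed order, so that the error in the $j$th one depends on $j$ but not on
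their total number. When a set is partitioned into groups, a function $\sigma$ on it has
{\em oscillation at most $\alpha$} if $|\sigma(e)-\sigma(e')|\leq\alpha$ for all $e,e'$ in the
same group. We write $\sigma x:=\sum_e\sigma(e)x_e$.

\begin{lemma}\label{round}
Let a finite set $\Omega$ be partitioned into groups, and let $x\in[0,1]^\Omega$ be rational
with an integer sum on each group. Let $\sigma_0,\dots,\sigma_N\in\Q^\Omega$, where
$\sigma_1,\dots,\sigma_N$ have oscillation at most $\alpha>0$. One can find in polynomial time
$\bar x\in\{0,1\}^\Omega$ with the same group sums such that
$$\sigma_0\bar x\geq\sigma_0x\ ,\qquad|\sigma_j\bar x-\sigma_jx|<\alpha j\ ,\quad j=1,\dots,N\ .$$
If there is only one group then $\alpha j$ can be replaced by $\alpha\lceil j/2\rceil$.
\end{lemma}
\bpr
Put $x^{N+1}:=x$. For $j=N,\dots,0$ consider the polytope of points in $[0,1]^\Omega$ that
agree with $x^{j+1}$ in its integer coordinates, in its group sums, and in the values of
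$\sigma_1,\dots,\sigma_j$. Let $x^j$ be a vertex of it maximizing $\sigma_0$. Suppose that $g$
groups contain fractional coordinates of $x^j$, in numbers $n_1,\dots,n_g$. As $x^j$ is a vertex,
$\sum_ln_l\leq g+j$, that is, $\sum_l(n_l-1)\leq j$. Also $n_l\geq2$ because group sums are
integers. Hence $\bar x:=x^0$ is integer, and clearly $\sigma_0\bar x\geq\sigma_0x$.

Fix $j\geq1$, and note that $\sigma_jx^j=\sigma_jx$. The vector $\bar x-x^j$ is supported on the
fractional coordinates of $x^j$. In the $l$th group its $n_l$ nonzero entries have sum zero and
absolute values less than one, so the positive ones add up to less than $\lfloor n_l/2\rfloor$.
This group thus contributes less than $\alpha\lfloor n_l/2\rfloor\leq\alpha(n_l-1)$ to
$|\sigma_j(\bar x-x^j)|$. Summing gives the bound $\alpha j$. With one group we have
$\lfloor n_1/2\rfloor\leq\lceil j/2\rceil$.
\epr

We will round partial sums of degrees rather than individual degrees, as Eisenbrand,
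P\'alv\"olgyi and Rothvo\ss\ \cite{EPR} do with item counts in bin packing. The next lemma shows
that giving up a few extreme vertices pays for errors which grow linearly along a suitable
list of partial sums. For a sorted integer point $d\in P$ and $1\leq p\leq n/2$, define
\begin{equation}\label{levels}
u_i:=|\{l:d_l>d_p-2i\}|\ ,\qquad v_i:=|\{l:d_l\geq d_{n-p+1}+2i\}|\ ,\qquad i=1,\dots,m\ .
\end{equation}
Note that $u_i\geq p$ and $v_i\leq n-p$.

\begin{lemma}\label{criterion}
Let $\kappa\in\{0,1\}$ and let $h$ be the degree sequence of a given system. Suppose that for all
$i\in[m]$ and all integers $t$ with $d_n\leq t\leq d_1$,
$$E^+_h(t)\geq\sum_{l=1+\kappa}^{u_i}(d_l-t)-(p-\kappa)(2i-1)\ ,\qquad
E^-_h(t)\geq\sum_{l=v_i+1}^{n-\kappa}(t-d_l)-(p-\kappa)(2i-1)\ .$$
Then a system of the same type with degree sequence $d^{(p)}$ can be constructed in polynomial time.
\end{lemma}
\bpr
We apply Lemma \ref{complete} to the restriction $d'$ of $d$ to $[p+1,n-p]$. Here $\mu$ is the
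average of the $2p$ omitted entries, so $d_n\leq\mu\leq d_1$. Let $t\geq\mu$ be an integer. If
$t\geq d_p$ then $E^+_{d'}(t)=0$. Otherwise choose $i\in[m]$ with $d_p-t\in\{2i-1,2i\}$. Then
$d_l\geq t$ for $l\leq u_i$ and $d_l\leq t$ for $l>u_i$, while $d_l-t\geq2i-1$ for $l\leq p$. Hence
$$E^+_{d'}(t)\ \leq\ \sum_{l=p+1}^{u_i}(d_l-t)\ \leq\
\sum_{l=1+\kappa}^{u_i}(d_l-t)-(p-\kappa)(2i-1)\ \leq\ E^+_h(t)\ .$$
For integers $t\leq\mu$ the argument is symmetric, with $t-d_{n-p+1}\in\{2i-1,2i\}$.
\epr

\section{Hypergraphs with small edges}

Here we show that $p=k-2$ suffices for every $k\geq3$. This proves Theorem \ref{realize} for
$k\leq5$, including the sharp case $k=3$, and serves as a model for the general proof.

\begin{proposition}\label{small}
Let $k\geq3$, $p:=k-2$ and $n\geq2p$. If $d$ is a sorted integer point of $D^{n,m}_k$, then a
$k$-hypergraph with degree sequence $d^{(p)}$ can be constructed in time polynomial in $n$ and $m$.
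\end{proposition}
\bpr
Let $c:=(n,n-1,\dots,1)$. Using Proposition \ref{lp}, solve
$$\max\{cz\ :\ z\in D^{n,m}_k\,,\ z[j]\geq d[j]\,,\ j=1,\dots,n\}\ ,$$
which is feasible as $d$ shows. Let $x$ be a fractional hypergraph whose degree sequence is the
optimal $z$, and let $F$ be its set of fractional edges. There are no $e,e'\in F$ and $j$ with
$e\subseteq[j]$ and $e'\cap[j]=\emptyset$. Otherwise, moving a little value from $e'$ to $e$
would increase $cz$ and decrease no partial sum. So every function $e\mapsto|e\cap[j]|$ has
oscillation at most $k-1$ on $F$.

Apply Lemma \ref{round} with the single group $F$ and the functions
$$\sigma_{2i-2}(e):=|e\cap[u_i]|\ ,\qquad\sigma_{2i-1}(e):=|e\cap[v_i]|\ ,\qquad i=1,\dots,m\ .$$
Together with the edges having $x_e=1$, this gives a $k$-hypergraph with $m$ edges whose degree
sequence $h$ satisfies $h[j]>d[j]-(k-1)i$ for $j\in\{u_i,v_i\}$. Both sides are integers, so
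$$h[j]\ \geq\ d[j]-(k-1)i+1\ \geq\ d[j]-p(2i-1)\ ,$$
where the second inequality amounts to $(k-3)(i-1)\geq0$. Now
$E^+_h(t)\geq\sum_{l\leq u_i}(h_l-t)$ and $E^-_h(t)\geq\sum_{l>v_i}(t-h_l)$, and $h[n]=d[n]$.
So Lemma \ref{criterion} applies with $\kappa=0$.
\epr

\section{Hypergraphs with edges of any size}

When $k$ is large, two fractional edges may meet an initial segment of $[n]$ in very different
numbers of vertices, and trading one for the other causes a large error. Here we remove this
difficulty by giving up two more vertices, namely $1$ and $n$. If $B\cup\{1\}$ has value one and
$B\cup\{n\}$ has value zero, then value can be moved from the first to the second without
affecting any other degree. We show that there are enough such sets $B$ to link all fractional
edges of a layer by short steps.

Call two subsets of $[n]$ {\em close} if, for each of the intervals $[2,j]$ and $[j+1,n-1]$ with
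$1\leq j\leq n-1$, their intersections with this interval differ in size by at most one.

\begin{lemma}\label{band}
Let $w\in\R^n$ be sorted and take at least three distinct values. Let $\theta$ lie strictly
between the minimum and the maximum of $w(e)$ over the $k$-subsets $e$ of $[n]$, and put
$${\cal B}\ :=\ \{B\subseteq[2,n-1]\ :\ |B|=k-1\,,\ \ w(B)+w_n<\theta<w(B)+w_1\}\ .$$
Then every $k$-set $e$ with $w(e)=\theta$ is close to a member of ${\cal B}$. Moreover, any two
members of ${\cal B}$ are joined by a sequence of members in which consecutive ones are close.
\end{lemma}
\bpr
Put $R:=w_1-w_n$ and $\phi(B):=w(B)+w_1-\theta$, so that the condition on the weight of $B$ reads
$0<\phi(B)<R$. Call a vertex {\em heavy} if its weight is $w_1$, {\em light} if its weight is
$w_n$, and {\em medium} otherwise. A medium vertex exists.

Let $w(e)=\theta$. We distinguish cases according to $e\cap\{1,n\}$.

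Suppose $1\in e$ and $n\notin e$. As $w(e)$ is not maximum, there are $i\in e$ and $i'\notin e$
with $w_{i'}>w_i$. We may assume $w_{i'}-w_i<R$: otherwise take a medium vertex, and use it in
place of $i$ if it lies in $e$ and in place of $i'$ if it does not. Both $i$ and $i'$ lie in
$[2,n-1]$, and $B:=(e\setminus\{1,i\})\cup\{i'\}$ has $\phi(B)=w_{i'}-w_i$. If $1\notin e$ and
$n\in e$, we find in the same way $i\in e$ and $i'\notin e$ with $0<w_i-w_{i'}<R$, and
$B:=(e\setminus\{n,i\})\cup\{i'\}$ has $\phi(B)=R-(w_i-w_{i'})$.

Suppose $1,n\notin e$. If $e$ contains a medium vertex $s$ then $B:=e\setminus\{s\}$ has
$\phi(B)=w_1-w_s$. Otherwise, as $w(e)$ is neither minimum nor maximum, $e$ contains a heavy
vertex $i$ and a light vertex $i'$. For any medium $s$, the set
$B:=(e\setminus\{i,i'\})\cup\{s\}$ has $\phi(B)=w_s-w_n$.

Suppose $1,n\in e$. If $e$ misses a medium vertex $s$ then $B:=(e\setminus\{1,n\})\cup\{s\}$ has
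$\phi(B)=w_s-w_n$. Otherwise $e$ misses a heavy vertex $i$ and a light vertex $i'$, for the same
reason as before. For any medium $s$, the set $B:=(e\setminus\{1,n,s\})\cup\{i,i'\}$ has
$\phi(B)=w_1-w_s$.

In every case $B\in{\cal B}$. Inside $[2,n-1]$, the vertices of $B\setminus e$ and of
$e\setminus B$ alternate in the natural order, because $i<s<i'$ whenever three vertices are
involved. So $B$ is close to $e$.

\vskip.1cm
Now let $B\neq B'$ be members of ${\cal B}$, and put $\Delta_j:=|B'\cap[j]|-|B\cap[j]|$ and
$g_j:=w_j-w_{j+1}$. Then $0\leq g_j<R$, and $\phi(B')-\phi(B)=\sum_{j<n}\Delta_jg_j$. It suffices
to replace $B$ by a close member of ${\cal B}$ so that $\sum_j|\Delta_j|$ decreases.

If some $\Delta_j$ is positive, take a maximal interval $[j_0,j_1]$ on which $\Delta$ is
positive. It lies in $[2,n-2]$, and $j_0\notin B$ while $j_1+1\in B$. So it contains some $j$ with
$j\notin B$ and $j+1\in B$. The {\em up move} replaces $j+1$ by $j$ in $B$. It lowers $\Delta_j$
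by one, leaves the rest of $\Delta$ unchanged, and adds $g_j$ to $\phi$. Likewise, if $\Delta$ has
a negative entry then there is a {\em down move}, which replaces some $j'$ by $j'+1$, raises the
negative entry $\Delta_{j'}$ by one, and subtracts $g_{j'}$ from $\phi$.

If $\Delta\geq0$ or $\Delta\leq0$ throughout, then the available move leads to a value of $\phi$
between $\phi(B)$ and $\phi(B')$, so it stays in ${\cal B}$. Otherwise both moves are available.
If one of them stays in ${\cal B}$, make it. If neither does, then $\phi(B)+g_j\geq R$ and
$\phi(B)-g_{j'}\leq0$, and we make both. This is possible since $\Delta_j-\Delta_{j'}\geq2$ forces
$|j-j'|\geq2$. The result is in ${\cal B}$, because
$$0\ <\ R-g_{j'}\ \leq\ \phi(B)+g_j-g_{j'}\ \leq\ g_j\ <\ R\ .$$
In each case $|B|$ is preserved and every $|B\cap[l]|$ changes by at most one, so the new set is
close to the old one.
\epr

We now prove the realization theorem for systems. The case of one layer, together with
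Proposition \ref{small}, completes the proof of Theorem \ref{realize}.

\begin{theorem}\label{systems}
Let $n\geq6$ and let $P$ be the polytope of any type. If $d$ is a sorted integer point of $P$,
then a system of this type with degree sequence $d^{(3)}$ can be constructed in time polynomial
in $n$ and $m$.
\end{theorem}
\bpr
Define $u_i,v_i$ by (\ref{levels}) with $p=3$. If $d_1=d_n$ then every system satisfies the
hypothesis of Lemma \ref{criterion}, so assume $d_1>d_n$. With $c:=(n,n-1,\dots,1)$, solve
\begin{equation}\label{program}
\max\{cz\ :\ z\in P\,,\ \ z[j]\geq d[j]\,,\ \ d_n\leq z_j\leq d_1\,,\ \ j=1,\dots,n\}\ .
\end{equation}
Let $z$ be optimal and let $x$ be a fractional system with degree sequence $z$. The vector $z$ is
sorted, since exchanging entries $z_j<z_{j+1}$ would give a better feasible point. The constraints
force $z_1=d_1$ and $z_n=d_n$. So there are $1\leq a\leq b\leq n-1$ with
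$$z_l=d_1\ \ (l\leq a)\ ,\qquad d_n<z_l<d_1\ \ (a<l\leq b)\ ,\qquad z_l=d_n\ \ (l>b)\ .$$
For $0\leq j\leq n$ let $j^*$ be the point of $[a,b]$ nearest to $j$. For $d_n\leq t\leq d_1$ we have
\begin{equation}\label{clamp}
\sum_{l\leq j}(d_l-t)\ \leq\ \sum_{l\leq j^*}(z_l-t)\ ,\qquad
\sum_{l>j}(t-d_l)\ \leq\ \sum_{l>j^*}(t-z_l)\ .
\end{equation}
The first inequality holds because $d[j]\leq z[j]$, and passing from $j$ to $j^*$ adds nonnegative
terms or removes nonpositive ones. The second is equivalent to it since $d[n]=z[n]$.

\vskip.1cm
Suppose first that $b-a\leq2$. Let the fractional edges of each layer form one group. Apply
Lemma \ref{round} with $\sigma_0(e):=|e\cap[a]|$, with $\sigma_j(e):=|e\cap\{a+j\}|$ for
$1\leq j\leq b-a$, and with $\alpha=1$. We get a system whose degree sequence $h$ satisfies
$h[j]\geq z[j]-3$ for all $j\in[a,b]$. Bounding $E^+_h$ from below by the set $[u_i^*]$ and
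$E^-_h$ by the set $[v_i^*+1,n]$, and using (\ref{clamp}), we see that Lemma \ref{criterion}
applies with $\kappa=0$.

\vskip.1cm
From now on let $b-a\geq3$. Call $[2,j]$ and $[j+1,n-1]$ with $j\in[a,b]$ the {\em test sets}.
We claim that in polynomial time we can modify $x$ without changing the degrees of
$2,\dots,n-1$, and form disjoint groups of edges, with the following properties. The groups
contain all fractional edges, $x$ has an integer sum on each group, and $e\mapsto|e\cap S|$ has
oscillation at most two for every test set $S$.

Granting the claim, apply Lemma \ref{round} with $\alpha=2$ and
$$\sigma_{2i-2}(e):=|e\cap[2,u_i^*]|\ ,\qquad\sigma_{2i-1}(e):=|e\cap[v_i^*+1,n-1]|\ ,
\qquad i=1,\dots,m\ .$$
We get a system whose degree sequence $h$ satisfies
$$h[2,u_i^*]\geq z[2,u_i^*]-2(2i-1)\ ,\qquad h[v_i^*+1,n-1]\leq z[v_i^*+1,n-1]+2(2i-1)\ .$$
As $z_1=d_1$, the term $l=1$ cancels in the first inequality of (\ref{clamp}), and so
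$$E^+_h(t)\ \geq\ \sum_{l=2}^{u_i^*}(h_l-t)\ \geq\ \sum_{l=2}^{u_i}(d_l-t)-2(2i-1)\ .$$
As $z_n=d_n$, the bound on $E^-_h(t)$ follows in the same way. So Lemma \ref{criterion} applies
with $\kappa=1$, and the theorem follows.

\vskip.1cm
It remains to prove the claim. By linear programming duality for (\ref{program}), $z$ maximizes
$wz$ over all of $P$ for some vector
$$w\ =\ c+\sum_{j=1}^n\lambda_j{\bf 1}_{[j]}+\nu\ ,$$
where $\lambda_j\geq0$, ${\bf 1}_{[j]}$ is the indicator vector of $[j]$, and $\nu$ collects the
multipliers of the bounds $d_n\leq z_l\leq d_1$. By complementary slackness $\nu_l=0$ for
$a<l\leq b$, so $w_{a+1}>\dots>w_b$. If $z_l>z_{l'}$ then $w_l\geq w_{l'}$, as otherwise exchanging
these entries of $z$ would increase $wz$. Permuting the entries of $w$ within $[a]$ and within
$[b+1,n]$ leaves $z$ a maximizer, because these permutations preserve $z$ and $P$. We may therefore
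assume that $w$ is sorted. It takes at least three values. The algorithm will not need to know $w$.

We treat each layer separately. Let $k$ be its edge size and $F$ its set of fractional edges,
which we may assume nonempty. The sum of $x$ on $F$ is an integer. Since $z$ maximizes $wz$ over
$P$, no value can be moved to an edge of larger weight. Hence all edges in $F$ have the same
weight $\theta$, and $x_e=1$ if $w(e)>\theta$, while $x_e=0$ if $w(e)<\theta$.

If all functions $e\mapsto|e\cap S|$ have oscillation at most two on $F$, make $F$ a group. This
is always the case when $\theta$ is the minimum or maximum weight of a $k$-set. Indeed, the edges
in $F$ then agree outside a set $C$ of vertices of equal weight, and have equally many vertices
in $C$. As $w_{a+1}>\dots>w_b$, the set $C$ is a single vertex, or lies in $[a+1]$, or lies in
$[b,n]$. Each test set $S$ then has $|C\cap S|\leq2$ or $|C\setminus S|\leq2$, which gives the bound.

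Otherwise Lemma \ref{band} applies. List the sets $B\subseteq[2,n-1]$ of size $k-1$ with
$x_{B\cup\{1\}}=1$ and $x_{B\cup\{n\}}=0$. There are at most $m$ of them, and they include all
members of ${\cal B}$. Form a graph on them by joining close sets. By Lemma \ref{band}, it has a
connected component such that every edge in $F$ is close to some set in the component. Find such
a component, choose a rooted spanning tree of it, and assign each edge in $F$ to one close set in
the tree. For each set $B$ in the tree form the group
$$G_B\ :=\ \{B\cup\{1\}\}\ \cup\ \{B'\cup\{n\}:B'\mbox{ is a child of }B\}\ \cup\
\{e\in F:e\mbox{ is assigned to }B\}\ .$$
The groups are disjoint. Every edge in $G_B$ is close to $B$, so the oscillation is at most two.

Finally, process the sets $B$ other than the root, children before parents. Let $\gamma$ be the
fractional part of the current sum of $x$ on $G_B$, and set $x_{B\cup\{1\}}:=1-\gamma$ and
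$x_{B\cup\{n\}}:=\gamma$. This makes the sum on $G_B$ an integer, affects no other group except
that of the parent, and changes only the degrees of $1$ and $n$. The total over all groups of the
layer is an integer throughout, so at the end the sum on the group of the root is an integer too.
This proves the claim.
\epr

We do not know whether Theorem \ref{realize} holds with $p=1$ for every $k$.

\section{Arbitrary nonnegative functions}

Here we prove Theorem \ref{scheme}. The plan is to generate a polynomial list of vectors, one of
which has nearly optimal value and is majorized by the optimal degree sequence. We cannot
recognize the degree sequences in the list, but by Theorem \ref{systems} it is enough to recognize
the points of the polytope. Some care is needed to ensure that the six exceptional vertices have
little value. Throughout the section we use the constants
$$\delta:=1/\lceil4/\epsilon\rceil\ ,\qquad K:=16/\delta^2+1\ ,$$
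and the $O$-notation hides factors depending on them unless stated otherwise.

\begin{lemma}\label{list}
Given $I\subseteq[n]$, integers $0\leq M'\leq M\leq m$ and nonnegative functions $f_i$, one can
compute in polynomial time a list of pairs $(J,d)$, with $J\subseteq I$ and $d\in[M',M]^J$, having
the following property. For every integer vector $g\in[M',M]^I$, some listed pair satisfies
$\sum_{i\in J}f_i(d_i)\geq(1-3\delta)\sum_{i\in I}f_i(g_i)$ and, for all integers $t$,
\begin{equation}\label{dominate}
E^+_d(t)\leq E^+_g(t)+K(M-t)^+\ ,\qquad E^-_d(t)\leq E^-_g(t)+K(t-M')^+\ .
\end{equation}
\end{lemma}
\bpr
For real $y$ put $r_g(y):=\sum_i(1-(M-g_i)y)^+$, and define $r_d$ in the same way. These functions
are convex and nonincreasing. For integers $t<M$ we have $E^+_g(t)=(M-t)\,r_g(1/(M-t))$, and for
$t\geq M$ the excess is zero. So the first inequality in (\ref{dominate}) follows from
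\begin{equation}\label{goal}
r_d(y)\leq r_g(y)+K\ ,\qquad0<y\leq1\ .
\end{equation}

We first describe $r_g$ approximately by a short profile. The function $\rho(y):=r_g(y)+K-y$ is
convex, with slopes between $-(nm+1)$ and $-1$, and $\rho(1)$ is an integer between $K-1$ and
$K-1+n$. Put $\beta_l:=\rho(1)(1+\delta)^l$ for $l\in\Z$. Let $L=O(\log(2n))$ be the least integer
with $(1+\delta)^{L-1}\geq n+K$, and define $1=y_0>y_1>\dots>y_L$ by $\rho(y_l)=\beta_l$.
Since $\rho(0)\leq n+K$, we have $y_{L-1}\leq0$. Also $\beta_L=O(n^2)$.

Put $\Delta_l:=y_{l-1}-y_l$ for $l\in[L]$. By convexity the ratios $\delta\beta_{l-1}/\Delta_l$
are nondecreasing in $l$, and they lie between $1$ and $nm+1$. Hence
$$\Delta_{l+1}\leq2\Delta_l\ ,\qquad\frac1{nm+1}\leq\Delta_l\leq\beta_L\ .$$
Let $e_l:=\lfloor\log_2\Delta_l\rfloor$ and choose an integer multiple $\eta_l$ of $2^{e_l}$ with
$y_l\leq\eta_l\leq y_{l-1}$. The {\em upper profile} of $g$ is $(\rho(1),\eta_1,\dots,\eta_L)$.
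Its {\em lower profile} is defined in the same way with $g_i-M'$ in place of $M-g_i$.

Without knowing $g$, we can enumerate polynomially many candidates that include its profiles.
There are $n+1$ choices for $\rho(1)$. Since $e_{l+1}\leq e_l+1$, the $L$ integers $e_l-l$ form a
nonincreasing sequence in a known interval of length $O(\log(2nm))$, and there are only
$2^{O(\log(2nm))}$ such sequences. Given the $e_l$, there are polynomially many choices for
$\eta_L$, as $1-\beta_L\leq\eta_L\leq1$. Given $\eta_{l+1}$ there are at most six choices for
$\eta_l$, because
$$0\ \leq\ \eta_l-\eta_{l+1}\ \leq\ \Delta_l+\Delta_{l+1}\ <\ 6\cdot2^{e_l}\ .$$
As $6^L$ is polynomial in $n$, so is the number of candidates in $n$ and $m$.

For each pair of candidates for the two profiles we solve a linear program. It has a variable
$x_{i,s}\geq0$ for each $i\in I$ and $s\in[M',M]\cup\{*\}$, where $*$ means that $i$ is left out,
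and $\sum_sx_{i,s}=1$ for each $i$. It maximizes $\sum_i\sum_{s\neq*}f_i(s)x_{i,s}$ subject to
\begin{equation}\label{packing}
\sum_{i\in I}\ \sum_{s=M'}^M\left(1-(M-s)\eta_l^+\right)^+x_{i,s}\ \leq\ \beta_{l-3}\ ,
\qquad l=1,\dots,L\ ,
\end{equation}
and to the $L$ analogous constraints given by the lower profile, with $s-M'$ in place of $M-s$.
It is feasible since all vertices may be left out. Round an optimal solution by Lemma \ref{round},
with one group for each $i\in I$, the objective as $\sigma_0$, and the $l$th upper and lower
constraints as $\sigma_{2l-1}$ and $\sigma_{2l}$. Their coefficients lie between zero and one, so
we may take $\alpha=1$. The rounded solution chooses a set $J\subseteq I$ and a value $d_i$ for each
$i\in J$. Add $(J,d)$ to the list.

Consider the pair obtained from the true profiles of $g$. As
$r_g(\eta_l^+)\leq r_g(\eta_l)\leq\rho(\eta_l)\leq\beta_l$, and likewise for the lower profile,
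we get a feasible solution by setting $x_{i,g_i}:=(1+\delta)^{-3}$ and putting the remainder on
$x_{i,*}$. Since $(1+\delta)^{-3}\geq1-3\delta$ and rounding does not decrease the objective, the
pair has the required value. Rounding increases the left side of (\ref{packing}) by less than $2l$, and
$$\beta_{l-2}-\beta_{l-3}\ =\ \delta\beta_{l-3}\ \geq\ \frac{\delta(K-1)(1+\delta)^l}8
\ \geq\ \frac{\delta^2(K-1)\,l}8\ =\ 2l\ .$$
So $r_d(\eta_l^+)\leq\beta_{l-2}$ for all $l\in[L]$. Given $0<y\leq1$, take the least $l\in[L]$
with $\eta_l\leq y$, which exists as $\eta_L\leq y_{L-1}\leq0$. If $l=1$ then
$\rho(y)\geq\beta_0$, and if $l\geq2$ then $y<\eta_{l-1}\leq y_{l-2}$. In both cases
$\rho(y)\geq\beta_{l-2}$, and therefore
$$r_d(y)\ \leq\ r_d(\eta_l^+)\ \leq\ \beta_{l-2}\ \leq\ \rho(y)\ \leq\ r_g(y)+K\ .$$
This is (\ref{goal}). The same argument with the lower profile gives the second inequality
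in (\ref{dominate}).
\epr

The extra terms in (\ref{dominate}) will be paid for by $2K$ vertices of little value. We find
them by averaging over disjoint choices, as in the shifting technique of Hochbaum and Maass \cite{HM}.

\vskip.2cm
\noindent{\bf Theorem \ref{scheme}\ }
Fix $0<\epsilon<1$. Given any $k,n,m$ and any nonnegative functions $f_1,\dots,f_n$, one can
find in polynomial time a $k$-hypergraph with $m$ edges whose value $\sum_{i=1}^nf_i(d_i)$
is at least $1-\epsilon$ times the maximum.

\vskip.2cm
\bpr
Put $Q:=K+3$. If $n\leq2Q/\delta$, examine all hypergraphs. Otherwise fix an optimal hypergraph
$H$, with degree sequence $g$ and value ${\rm OPT}$, and order the vertices by nonincreasing
degree. For $s=0,\dots,1/\delta-1$, let the $s$th {\em shell} consist of the vertices in positions
$sQ+1,\dots,(s+1)Q$ from the beginning, its upper half, and in the same positions from the end,
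its lower half. The shells are disjoint, so some shell $Y$ has
$\sum_{i\in Y}f_i(g_i)\leq\delta\,{\rm OPT}$.

Let $X$ be the union of the shells preceding $Y$, and put $V:=[n]\setminus X$ and
$I:=V\setminus Y$. Let $Z\subseteq Y$ consist of the first three and last three vertices of $V$.
Let $M$ be the least degree in the upper half of $Y$, and $M'$ the greatest degree in its lower
half, so that $M'\leq g_i\leq M$ for $i\in I$. For $T\subseteq X$ let $m_T$ be the number of
edges $e\in H$ with $e\cap X=T$.

The algorithm tries all possibilities for $X$, for the ordered set $Y$ and the degrees on it, and
for the numbers $m_T$. As $|X|+|Y|\leq2Q/\delta$, there are polynomially many. It keeps those in
which $\sum_Tm_T=m$ and the pairs $(k-|T|,m_T)$ with $m_T>0$ form a type of systems on $V$. Let $P$
be the polytope of this type. Any system of this type gives a $k$-hypergraph on $[n]$ with $m$
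distinct edges, by adding $T$ to each edge of layer $T$. The degrees on $X$ in this hypergraph
depend only on the numbers $m_T$.

For each possibility compute the list of Lemma \ref{list}. Extend each listed pair $(J,d)$ to a
vector $\hat d\in\Z^V$ by giving $Z$ its guessed degrees, and giving the other vertices outside $J$
integers which differ by at most one and make the total $\sum_Tm_T(k-|T|)$. Test whether
$\hat d\in P$, and whether $\hat d$ can be sorted with the vertices of $Z$ in the first three and
last three positions. If both hold, Theorem \ref{systems} gives a system whose degrees agree with
$\hat d$ on $V\setminus Z$, and hence a $k$-hypergraph on $[n]$. Output the best hypergraph
obtained. The total time is polynomial.

Consider the correct possibility, and the pair $(J,d)$ which Lemma \ref{list} provides for the
restriction of $g$ to $I$. Let $h$ be the restriction of $g$ to $V$, which is the degree sequence
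of a system of our type. The set $Y\setminus Z$ has $K$ vertices of degree at least $M$ and $K$
vertices of degree at most $M'$. They contribute at least $K(M-t)^+$ to $E^+_h(t)$ and at least
$K(t-M')^+$ to $E^-_h(t)$. So by (\ref{dominate}), both excess functions of the restriction of
$\hat d$ to $J\cup Z$ are at most those of $h$ at all integers. By Lemma \ref{complete},
$\hat d$ lies in $P$ and is majorized by $h$. On $Z$ the vector $\hat d$ has the three largest and
three smallest entries of $h$. By majorization, these are also the three largest and three smallest
entries of $\hat d$. So both tests succeed.

The resulting hypergraph has degrees $g_i$ on $X$ and $d_i$ on $J$. As the functions are
nonnegative, its value is at least
$$\sum_{i\in X}f_i(g_i)+(1-3\delta)\sum_{i\in I}f_i(g_i)\ \geq\ (1-3\delta)(1-\delta)\,{\rm OPT}
\ \geq\ (1-\epsilon)\,{\rm OPT}\ ,$$
as required.
\epr

The scheme is of theoretical interest. Because the numbers $m_T$ are enumerated, the exponent of
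its running time is exponential in $1/\epsilon^3$. For fixed $k$ only sets $T$ with $|T|\leq k$
occur, and the exponent is polynomial in $1/\epsilon$. We leave open whether the exponent can be
made independent of $\epsilon$.

\end{document}
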